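# Robust Convex Restriction of AC Optimal Power Flow with One-Variable Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertain loads and renewable generation can drive a power grid beyond its operational limits, or leave the AC power flow equations without a solution. The robust convex restriction of Lee, Turitsyn, Molzahn, and Roald is a convex condition on the dispatch that excludes both failures over an ellipsoid of power injections. Its proof rests on Brouwer's fixed-point theorem. In this paper, we prove the same guarantee without quoting any fixed-point theorem. A cubic identity turns the power flow nonlinearities into sums of functions of one variable. The Jacobian determinant of the resulting system can be integrated one column at a time, and existence of a solution then follows from the fundamental theorem of calculus. The proof covers lossy meshed networks, general envelopes, and non-strict inequalities. A two-bus example shows that the underlying fixed-point map need not be a contraction.

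## I. Introduction

A solution of the robust optimal power flow (OPF) problem must serve every power injection in a prescribed uncertainty set. For each injection, the nonlinear AC power flow equations must have a solution, and that solution must respect the voltage, generator, and line limits. Lee, Turitsyn, Molzahn, and Roald [1, Theorems 1 and 2] gave a convex condition that guarantees both. Checking the limits requires only interval estimates. The difficulty lies in showing that a solution exists, and this is the step we simplify.

### A. Literature Review

*1) Convex Restriction:* Nguyen, Dvijotham, and Turitsyn [2] built inner approximations of the feasible set from Brouwer's theorem. Reference [3] obtained closed-form conditions by evaluating envelopes at vertices, and [4] added line flow limits. Reference [5] treats general nonlinear systems with uncertainty, while [1] treats AC OPF with a distributed slack. All of these works obtain existence from Brouwer's theorem, as does the recent certificate in [6]. The approach in [7] uses topological degree.

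Elementary existence proofs are available under other hypotheses. References [8], [9] use contraction, and [10] minimizes a convex potential for the lossless real power flow equations. These arguments do not cover the condition in [1].

*2) Proofs of Brouwer's Theorem:* The short analytic proofs rely either on the inverse function theorem and the multivariable change of variables formula [11]–[13], or on Stokes' theorem or the corresponding identity for cofactors [14], [15]. The usual combinatorial proof requires triangulations, Sperner's lemma, and a limit [16].

Closest to our argument are those of Heinz [17] and Lax [14], who show that a map attains a value by integrating its Jacobian determinant against a test function. We borrow this strategy. For the power flow equations, the integral can be evaluated with none of the tools just listed.

### B. Contribution

This paper makes two contributions.

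1. We give a short proof, using one-variable integrals, that a sum of periodic functions of the separate coordinates has a fixed point (Lemma 2). The statement is a special case of Brouwer's theorem. We are not aware of an earlier appearance of this proof.
2. We reduce the AC power flow equations to that case exactly, with no approximation or limit. This yields a self-contained proof of both theorems of [1].

The theorems belong to [1], and the estimates in Lemma 1 come from [1], [3]. Our other devices are classical. They are polarization, the auxiliary variables of separable programming, composition with a retraction [15], columnwise integration as in Andréief's identity, and de la Vallée Poussin's kernel $\cos^{2\nu}$.

Section II sets up the model. Section III states the lemmas and theorems and compares the two proofs. Section IV gives the two-bus example, and Section V concludes. All proofs are in the Appendix.

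## II. System Model and Preliminaries

We use the model of [1].

### A. Notation

The network has $n_{\rm l}$ lines, whose ends are marked "f" and "t". The subscripts "pv", "pq", and "ns" select generator, load, and non-reference buses. Vector inequalities are entrywise. A matrix $N$ has rows $N_i$ and entrywise parts $N^+=\max\{N,0\}$ and $N^-=\min\{N,0\}$. A *box* is a product of compact intervals, any of which may be a single point.

### B. Variable Definitions

- The *dispatch point* $u=(p_{\rm g,ref},v_{\rm g})$ holds the generator setpoints. It is fixed throughout and omitted from function arguments.
- The *uncertain variable* $w=(p_{\rm d},q_{\rm d})$ holds the active and reactive demands.
- The *internal state* is $x=(\theta_{\rm ns},v_{\rm pq},\Delta)$, where $\Delta$ is the power imbalance. Generators produce $p_{\rm g}=p_{\rm g,ref}+\alpha\Delta$, with participation factors $\alpha\ge0$.
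- The *transformed state* is $z=(\varphi,v_{\rm pq},\Delta)=Ax$, where $\varphi_l=\theta_l^{\rm f}-\theta_l^{\rm t}$.

### C. Power Flow Equations and Operational Limits

The vector of basis functions $\psi(z)$ has the components

$$
p_{{\rm g,ref},i}+\alpha_i\Delta,\qquad v_l^{\rm f}v_l^{\rm t}\cos\varphi_l,\qquad v_l^{\rm f}v_l^{\rm t}\sin\varphi_l,\qquad v_k^2, \tag{1}
$$

for all generators $i$, lines $l$, and buses $k$. These formulas make sense for every $z$, including vectors outside the range of $A$. Active power balance at all buses and reactive power balance at PQ buses form the square system

$$
M\psi(Ax)+Rw=0. \tag{2}
$$

The reactive generation and the line flows satisfy

$$
C_{\rm g,pv}\,q_{\rm g}=L_{\rm q}\psi(z)+C_{\rm q}w,\qquad s_{\rm j}^{\rm k}=L_{\rm j}^{\rm k}\psi(z), \tag{3}
$$

for ${\rm j}\in\{{\rm p},{\rm q}\}$ and ${\rm k}\in\{{\rm f},{\rm t}\}$. Here $C_{\rm g,pv}$ adds up the generators at each PV bus, and $C_{\rm q}w=C_{\rm d,pv}\,q_{\rm d}$ is the reactive demand at those buses. The entries of the constant matrices $M$, $R$, $L_{\rm q}$, and $L_{\rm j}^{\rm k}$ play no role below. The operational limits are

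$$
v^{\min}\le v\le v^{\max},\qquad \varphi^{\min}\le\varphi\le\varphi^{\max}, \tag{4a}
$$

$$
p_{\rm g}^{\min}\le p_{\rm g}\le p_{\rm g}^{\max},\qquad q_{\rm g}^{\min}\le q_{\rm g}\le q_{\rm g}^{\max}, \tag{4b}
$$

$$
(s_{{\rm p},l}^{\rm k})^2+(s_{{\rm q},l}^{\rm k})^2\le(s_l^{\max})^2\quad\text{for all }l,\ {\rm k}. \tag{4c}
$$

### D. Uncertainty Model and Robust Feasibility

The injections range over the ellipsoid with center $w^{(0)}$, covariance $\Sigma=\Sigma^{1/2}(\Sigma^{1/2})^T$, and radius $\gamma\ge0$:

$$
\mathcal W(\gamma)=\{w^{(0)}+\Sigma^{1/2}\tilde w \;:\; \|\tilde w\|_2\le\gamma\}.
$$

**Definition 1.** The dispatch point $u$ is *robustly feasible* if every $w\in\mathcal W(\gamma)$ admits a state $x$ and reactive outputs $q_{\rm g}$ satisfying (2)–(4).

## III. Robust Convex Restriction

### A. Preliminaries for Convex Restriction

*1) Residual:* Let $\Lambda$ be the derivative of $\psi$ with respect to $z$ at the nominal operating point. As in [1], the power flow Jacobian $J=M\Lambda A$ is assumed nonsingular. Define

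$$
g(z)=\psi(z)-\Lambda z,\qquad K=-AJ^{-1}M,\qquad B=-AJ^{-1}R. \tag{5}
$$

*2) Envelopes and Vertex Bounds:* Let $a$ stand for either $g$ or $\psi$. Each component $a_k$ has a concave lower envelope $a_k^\ell$ and a convex upper envelope $a_k^u$, which depend on the same variables as $a_k$. The envelopes are *valid* at $z$ if $a^\ell(z)\le a(z)\le a^u(z)$. They are required to be valid wherever (4a) holds.

State bounds $z^\ell\le z^u$ define

$$
\mathcal Z=\{z: z^\ell\le z\le z^u\},\qquad \mathcal P=\{x: Ax\in\mathcal Z\}.
$$

The vectors $a_{\mathcal P}^\ell$ and $a_{\mathcal P}^u$ satisfy the *vertex conditions* if

$$
a_{\mathcal P}^\ell\le a^\ell(z)\quad\text{and}\quad a^u(z)\le a_{\mathcal P}^u\qquad\text{at every vertex }z\text{ of }\mathcal Z. \tag{6}
$$

Each component involves at most three coordinates, so each scalar bound is subject to at most eight inequalities. These are the inequalities of [1, Lemma 1].

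*3) Margins:* For a matrix $C$ acting on $w$, put

$$
\mu_i^u(C)=C_iw^{(0)}+\gamma\|C_i\Sigma^{1/2}\|_2,\qquad
\mu_i^\ell(C)=C_iw^{(0)}-\gamma\|C_i\Sigma^{1/2}\|_2 .
$$

The margins of [1] are $\xi^{u}=\mu^{u}(B)$, $\xi^{\ell}=\mu^{\ell}(B)$, $\zeta^{u}=\mu^{u}(C_{\rm q})$, and $\zeta^{\ell}=\mu^{\ell}(C_{\rm q})$. The center of $\zeta$ is printed in [1] as $C_{\rm d,pv}\Sigma_{\rm q}^{1/2}w^{(0)}$. The proof there uses this term as the nominal reactive demand $C_{\rm q}w^{(0)}$, which is how we write it.

One estimate serves the states, the reactive outputs, and the line flows.

**Lemma 1.** *Suppose the envelopes of $a$ are valid on $\mathcal Z$ and (6) holds. Then for all matrices $N,C$ of compatible sizes, all $z\in\mathcal Z$, and all $w\in\mathcal W(\gamma)$,*

$$
N^+a_{\mathcal P}^\ell+N^-a_{\mathcal P}^u+\mu^\ell(C)\;\le\; Na(z)+Cw\;\le\; N^+a_{\mathcal P}^u+N^-a_{\mathcal P}^\ell+\mu^u(C).
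$$

The proof is in Appendix A.

### B. Fixed Points of Separable Maps

Call a map *separable* if it has the form $y\mapsto h_1(y_1)+\dots+h_n(y_n)$, where each summand is a vector-valued function of one real variable.

**Lemma 2.** *Let $h_1,\dots,h_n:\mathbb R\to\mathbb R^n$ be continuous, piecewise $C^1$, and periodic with a common period $\tau$. Then some $y\in\mathbb R^n$ satisfies*

$$
y=h_1(y_1)+\dots+h_n(y_n).
$$

The proof is in Appendix B. It uses the fact that column $j$ of the Jacobian of a separable map depends only on $y_j$.

The only terms in (1) that are not separable are the products $v^{\rm f}v^{\rm t}\cos\varphi$ and $v^{\rm f}v^{\rm t}\sin\varphi$. We remove them with the polarization identity

$$
24\,abc=(a+b+c)^3-(a+b-c)^3-(a-b+c)^3+(a-b-c)^3, \tag{7}
$$

treating the contents of each parenthesis as a new variable.

### C. Sufficient Condition for Robust Feasibility

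**Theorem 1** (Robust Solvability [1, Theorem 1]). *Suppose the envelopes of $g$ are valid on $\mathcal Z$, the bounds $g_{\mathcal P}^\ell,g_{\mathcal P}^u$ satisfy (6), and*

$$
K^+g_{\mathcal P}^u+K^-g_{\mathcal P}^\ell+\xi^u\le z^u,\qquad
K^+g_{\mathcal P}^\ell+K^-g_{\mathcal P}^u+\xi^\ell\ge z^\ell. \tag{8}
$$

*Then for each $w\in\mathcal W(\gamma)$, the power flow equations (2) have a solution $x\in\mathcal P$.*

The proof is in Appendix C. Validity of the envelopes within the state bounds is a tacit hypothesis in [1]. In the main theorem, which we state next, it follows from the constraints.

**Theorem 2** (Robust Feasibility [1, Theorem 2]). *The dispatch point $u$ is robustly feasible if there are state bounds $z^\ell=(\varphi^\ell,v_{\rm pq}^\ell,\Delta^\ell)$ and $z^u=(\varphi^u,v_{\rm pq}^u,\Delta^u)$, together with vectors $g_{\mathcal P}^\ell$, $g_{\mathcal P}^u$, $\psi_{\mathcal P}^\ell$, $\psi_{\mathcal P}^u$, $q_{\rm g}^\ell$, $q_{\rm g}^u$, $s_{\rm j}^{{\rm k},u}$, that satisfy (6) for both $g$ and $\psi$, condition (8), and, for all ${\rm j}$, ${\rm k}$, and $l$,*

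$$
\begin{gathered}
v_{\rm g}^{\min}\le v_{\rm g}\le v_{\rm g}^{\max},\qquad v_{\rm pq}^{\min}\le v_{\rm pq}^\ell,\qquad v_{\rm pq}^u\le v_{\rm pq}^{\max},\\
\varphi^{\min}\le\varphi^\ell,\qquad \varphi^u\le\varphi^{\max},\\
p_{\rm g}^{\min}\le p_{\rm g,ref}+\alpha\Delta^\ell,\qquad p_{\rm g,ref}+\alpha\Delta^u\le p_{\rm g}^{\max},
\end{gathered} \tag{9}
$$

$$
\begin{aligned}
L_{\rm q}^+\psi_{\mathcal P}^u+L_{\rm q}^-\psi_{\mathcal P}^\ell+\zeta^u&\le C_{\rm g,pv}\,q_{\rm g}^u, & q_{\rm g}^u&\le q_{\rm g}^{\max},\\
L_{\rm q}^+\psi_{\mathcal P}^\ell+L_{\rm q}^-\psi_{\mathcal P}^u+\zeta^\ell&\ge C_{\rm g,pv}\,q_{\rm g}^\ell, & q_{\rm g}^\ell&\ge q_{\rm g}^{\min},
\end{aligned} \tag{10}
$$

$$
\begin{gathered}
L_{\rm j}^{{\rm k},+}\psi_{\mathcal P}^u+L_{\rm j}^{{\rm k},-}\psi_{\mathcal P}^\ell\le s_{\rm j}^{{\rm k},u},\qquad
-L_{\rm j}^{{\rm k},+}\psi_{\mathcal P}^\ell-L_{\rm j}^{{\rm k},-}\psi_{\mathcal P}^u\le s_{\rm j}^{{\rm k},u},\\
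(s_{{\rm p},l}^{{\rm k},u})^2+(s_{{\rm q},l}^{{\rm k},u})^2\le(s_l^{\max})^2 .
\end{gathered} \tag{11}
$$

The proof is in Appendix D. Appendix E checks that our conventions on the bounds and envelopes lose no generality relative to [1].

### D. Comparison with the Original Proof

| Step | Proof in [1] | Present proof |
|---|---|---|
| Estimates | Three lemmas, one partly quoted from [3] | Lemma 1, with the same ideas |
| Domain | The polytope $\mathcal P$, which must be nonempty and compact | The box $\mathcal Z$ |
| Existence | Brouwer's theorem for compact convex sets, quoted | Identity (7) and Lemma 2, proved in full |

Working on $\mathcal Z$ removes a verification that [1] omits. In a meshed network, angle differences must sum to zero around each cycle, so $z^\ell\le z^u$ alone does not make $\mathcal P$ nonempty. Here nonemptiness is part of the conclusion.

The main saving is in the last row. A reader who takes Brouwer's theorem for granted can apply it to the inclusion (13) and go directly to the last step of Appendix C. Our proof also supplies what that citation leaves out, using only determinants, one-variable integration, and the maximum of a continuous function on a cube.

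## IV. Illustrative Example using a 2-Bus System

One might hope to drop Lemma 2 by showing that (8) makes the map $T(z)=Kg(z)+Bw$ a contraction. This is false even when (8) is strict.

Join two PV buses of unit voltage by a line with conductance $10$ and susceptance $-1$. Take $\alpha=(0,1)$, $\gamma=0$, nominal angle difference $0$, and angle limits and bounds $\pm1/4$. Dispatch a net injection of $0.2$ at bus 1. The power balance there and the angle component of $T$ are

$$
10(1-\cos\varphi)+\sin\varphi=0.2,\qquad T_\varphi=0.2-10(1-\cos\varphi)-(\sin\varphi-\varphi).
$$

Use the envelopes $1-\varphi^2/2\le\cos\varphi\le1$ and $|\sin\varphi-\varphi|\le\varphi^2/24$. The angle rows of (8) become

$$
0.2+\tfrac1{384}<\tfrac14,\qquad 0.2-\tfrac{10}{32}-\tfrac1{384}>-\tfrac14 .
$$

Since $g$ does not involve $\Delta$, the remaining rows hold strictly for wide enough bounds on $\Delta$.

The left side of the balance equation is convex on $[-1/4,1/4]$. It is below $0.2$ at $-1/4$ and at $0.12$, and above $0.2$ at $0.13$. The only solution within the bounds therefore lies in $(0.12,0.13)$, where

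$$
T_\varphi'=1-\cos\varphi-10\sin\varphi<-1.18 .
$$

The certified angle is a repelling fixed point of $T_\varphi$, so $T$ is not a contraction in any norm.

## V. Conclusion

We gave a self-contained proof that the robust convex restriction guarantees solvability of the AC power flow equations and satisfaction of the operational limits. With eight auxiliary variables per line, the equations become separable, and existence reduces to a determinant of one-variable integrals. These variables occur only in the proof, so the optimization problems of [1] are unchanged.

Like the original argument, ours does not locate the solution. A natural next question is whether the certified solution can always be computed efficiently.

## Appendix

### A. Proof of Lemma 1

The point $z$ is a convex combination of vertices of $\mathcal Z$, so convexity and (6) give $a(z)\le a^u(z)\le a_{\mathcal P}^u$. Concavity likewise gives $a(z)\ge a_{\mathcal P}^\ell$. The Cauchy–Schwarz inequality gives $\mu^\ell(C)\le Cw\le\mu^u(C)$. The claim follows because $N=N^++N^-$ with $N^+\ge0\ge N^-$. ∎

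### B. Proof of Lemma 2

Replacing $h_j(t)$ by $h_j(\tau t)/\tau$, we may assume $\tau=1$. With $e_j$ the $j$-th unit vector, put

$$
f_j(t)=te_j-h_j(t),\qquad F(y)=\sum_{j=1}^n f_j(y_j),\qquad D(y)=\det\big[f_1'(y_1)\ \cdots\ f_n'(y_n)\big].
$$

We use right derivatives at corners, and $D$ is bounded. We seek a zero of $F$. Since $F(y-m)=F(y)-m$ for $m\in\mathbb Z^n$, it suffices to find $y$ with $F(y)\in\mathbb Z^n$.

Let $k\in\mathbb Z^n$, and multiply column $j$ of the determinant by $e^{2\pi{\rm i}\,k^Tf_j(y_j)}$. The determinant is linear in each column, and column $j$ depends only on $y_j$. We can therefore integrate one column at a time:

$$
\int_{[0,1]^n}e^{2\pi{\rm i}\,k^TF(y)}D(y)\,dy=\det[c_1\ \cdots\ c_n],\qquad
c_j=\int_0^1e^{2\pi{\rm i}\,k^Tf_j(t)}f_j'(t)\,dt. \tag{12}
$$

If $k=0$, then $c_j=f_j(1)-f_j(0)=e_j$, so (12) equals $1$. If $k\ne0$, then

$$
2\pi{\rm i}\,k^Tc_j=e^{2\pi{\rm i}\,k^Tf_j(1)}-e^{2\pi{\rm i}\,k^Tf_j(0)}=0\qquad\text{for every }j,
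$$

so the matrix is singular and (12) equals $0$.

Now let $Q(y)=\prod_{j=1}^n\cos^2(\pi F_j(y))$, where $F_j$ is the $j$-th component of $F$. For a positive integer $\nu$, the binomial theorem gives

$$
\cos^{2\nu}(\pi t)=\sum_{m=-\nu}^{\nu}4^{-\nu}\binom{2\nu}{\nu+m}e^{2\pi{\rm i}mt}.
$$

These $2\nu+1$ coefficients sum to $1$, and the constant one is the largest. When we expand $Q^\nu$ and apply (12), only the constant term survives. Hence

$$
(2\nu+1)^{-n}\le\left[4^{-\nu}\binom{2\nu}{\nu}\right]^n=\int_{[0,1]^n}Q^\nu D\,dy\le\Big(\max_{[0,1]^n}Q\Big)^{\nu}\sup|D| .
$$

If $\max Q<1$, the right side decays exponentially in $\nu$, which contradicts the left side. So $Q(y)=1$ for some $y$, which means $F(y)\in\mathbb Z^n$. ∎

### C. Proof of Theorem 1

Fix $w\in\mathcal W(\gamma)$ and put $T(z)=Kg(z)+Bw$. Lemma 1 and (8) give

$$
T(\mathcal Z)\subseteq\mathcal Z. \tag{13}
$$

*Separating the variables.* Let $r(z)\in\mathbb R^{8n_{\rm l}}$ list the quantities

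$$
v_l^{\rm f}\pm v_l^{\rm t}\pm\cos\varphi_l,\qquad v_l^{\rm f}\pm v_l^{\rm t}\pm\sin\varphi_l,
$$

over all lines and all choices of signs. By (7), each triple product in (1) is a linear combination of the cubes $r_j(z)^3$. Every other term of $T$ involves at most one coordinate of $z$. Thus

$$
T(z)=H(z,r(z)),
$$

where $r$ and $H$ are separable maps with smooth summands.

*Making the map periodic.* Choose a box $\mathcal R\supseteq r(\mathcal Z)$ and a number $\tau$ larger than every side length of $\mathcal Z\times\mathcal R$. For each side $[a,b]$, take the continuous $\tau$-periodic function that equals $t$ on $[a,b]$ and returns linearly from $b$ to $a$ on $[b,a+\tau]$. Applied coordinatewise, these functions send any $(z,\eta)$ to a point $(\hat z,\hat\eta)\in\mathcal Z\times\mathcal R$. They leave unchanged each coordinate that already lies in its interval.

The map $(z,\eta)\mapsto(H(\hat z,\hat\eta),r(\hat z))$ is separable, and its summands are continuous, piecewise $C^1$, and $\tau$-periodic. Lemma 2 provides $(z,\eta)$ with

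$$
z=H(\hat z,\hat\eta),\qquad \eta=r(\hat z).
$$

The second equation puts $\eta$ in $\mathcal R$, so $\hat\eta=\eta=r(\hat z)$. The first then reads $z=T(\hat z)$, which lies in $\mathcal Z$ by (13). Hence $\hat z=z$ and $z=T(z)$.

*Recovering the state.* Put $x=-J^{-1}(Mg(z)+Rw)$. By (5), $Ax=T(z)=z$, so $x\in\mathcal P$. Finally,

$$
M\psi(Ax)+Rw=M\Lambda Ax+Mg(z)+Rw=Jx-Jx=0 .\qquad ∎
$$

### D. Proof of Theorem 2

By (9) and $\alpha\ge0$, every point of $\mathcal Z$ satisfies (4a) and the active power limits. In particular, all envelopes are valid on $\mathcal Z$. Given $w\in\mathcal W(\gamma)$, Theorem 1 yields a solution $x$ of (2) with $z=Ax\in\mathcal Z$.

Lemma 1 with $(a,N,C)=(\psi,L_{\rm j}^{\rm k},0)$ and (11) give $|s_{\rm j}^{\rm k}|\le s_{\rm j}^{{\rm k},u}$, and hence (4c).

Lemma 1 with $(a,N,C)=(\psi,L_{\rm q},C_{\rm q})$ and (10) give

$$
C_{\rm g,pv}\,q_{\rm g}^{\min}\le L_{\rm q}\psi(z)+C_{\rm q}w\le C_{\rm g,pv}\,q_{\rm g}^{\max}.
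$$

At each PV bus, the required reactive power is therefore $\sum_i[(1-\lambda)q_{{\rm g},i}^{\min}+\lambda q_{{\rm g},i}^{\max}]$ for some $\lambda\in[0,1]$, where $i$ runs over the generators at that bus. Assigning each generator its own summand satisfies (3) and the reactive limits in (4b). ∎

### E. Conventions on Bounds and Envelopes

*1) Order of the bounds:* The constraint $z^\ell\le z^u$ is not listed in [1], but it follows from the others. Drop it, and let $\mathcal Z$ be the box with opposite corners $z^\ell$ and $z^u$. If the envelopes are valid at a single $z\in\mathcal Z$, then the argument of Appendix A at that point and (8) give

$$
z^\ell\le Kg(z)+Bw^{(0)}\le z^u.
$$

Under (9), such a point is obtained from $z^\ell$ by lowering each angle or voltage entry that exceeds its upper limit to that limit.

*2) Domain of the envelopes:* The envelopes of [3], [4] are built line by line and do not use consistency of the angles around cycles. Suppose nevertheless that validity is known only on $A\mathcal P$, with $\mathcal P$ nonempty as the proof in [1] requires. Let $\mathcal Z'$ be the smallest box containing $A\mathcal P$.

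Each component of $g$ or $\psi$ involves at most one angle difference, and $\mathcal P$ constrains each non-angle coordinate separately. Each component therefore takes the same values on $\mathcal Z'$ as on $A\mathcal P$, and the conclusion of Lemma 1 holds on $\mathcal Z'$. Since $T$ takes values in the range of $A$, we get $T(\mathcal Z')\subseteq A\mathcal P\subseteq\mathcal Z'$. Appendices C and D then apply with $\mathcal Z'$ in place of $\mathcal Z$.
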